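# A Short Proof of the Convergence Rate of Bayesian Network Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that observe one another's actions can coordinate in ways that independent agents cannot. Chen, Zhang, Kuang, Shen, Ozer and Zhang model such dependencies with a Bayesian network, and state that log-barrier policy gradient on a fully-correlated network finds an $\epsilon$-optimal policy in $O(\epsilon^{-2})$ iterations. Their argument needs a lower bound on the probability of every configuration of parent actions. We give a short proof that needs no such bound: a one-step recursion expresses the gradient of a single centralized agent through the gradients of the individual agents. The resulting iteration bound implies theirs and removes its factor $2^N$, where $N$ is the number of agents. The same gradient formula yields a corrected form of their Nash rate for arbitrary networks.

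## 1 Introduction

In cooperative multi-agent reinforcement learning, a team of agents maximizes a common reward. When the agents choose their actions independently, gradient ascent can stall at a poor equilibrium. Two robots carrying a table, for example, may keep to a long route because neither gains by turning alone. A Bayesian network (BN) policy lets the second robot condition on the action of the first. A complete network can represent every joint policy, so one expects the team to learn as well as a single agent controlling the joint action.

For a single agent, Agarwal et al. [2] proved that approximate stationary points of the log-barrier objective are near-optimal. For product policies, the same scheme gives near-Nash policies [3, 4]. Chen and Zhang [5] proved asymptotic convergence for BN policies, with optimality on complete networks under the assumption that all parent actions keep positive probability. The main theorem of Chen et al. [1, Theorem 2] drops that assumption and gives a rate. Later work treats fully correlated subteams under a decomposability condition [6], and natural policy gradient, where exploration of parent actions is either assumed or enforced by a weighted barrier [7].

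The argument of [1] bounds each agent's conditional advantage and adds these bounds along the network. Passing from a gradient to a conditional advantage divides by the probability of the parent actions, so that probability must be bounded below. **We add the gradient coordinates themselves.** This removes the conditional advantages and all quantitative lower bounds on action probabilities from the proof of the main theorem. We keep the overall scheme of [2], and use as outside results only the performance difference lemma and the policy gradient theorem.

The main result is Theorem 2. Its whole proof consists of Lemma 4 and Appendices A.1, A.4 and A.5. The remaining appendices concern the companion Nash rate.

## 2 Preliminaries

**Cooperative Markov game.** There are $N$ agents, a finite state space $\mathcal S$, and a finite joint action space $\mathcal A=\mathcal A^1\times\cdots\times\mathcal A^N$. The game has transition kernel $P$, common reward $r$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu$. For a joint policy $\pi$, let $V_\pi$ and $Q_\pi$ be the discounted value and action-value functions, and let $V_\pi(\mu)=\mathbb E_{s\sim\mu}V_\pi(s)$. The advantage $A_\pi(s,a)=Q_\pi(s,a)-V_\pi(s)$ satisfies $\sum_a\pi(a|s)A_\pi(s,a)=0$. We use the unnormalized visitation measure
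$$d^\pi_\mu(s)=\sum_{k\ge0}\gamma^k\,{\Pr}^\pi(s_k=s),\qquad s_0\sim\mu .$$

The performance difference lemma [8] states that any two policies $\pi,\bar\pi$ satisfy
$$V_{\bar\pi}(\mu)-V_\pi(\mu)=\sum_s d^{\bar\pi}_\mu(s)\sum_a\bar\pi(a|s)A_\pi(s,a).\tag{1}$$
For a smooth family of positive policies $\pi_\theta$, abbreviate $V_{\pi_\theta},A_{\pi_\theta},d_\mu^{\pi_\theta}$ to $V_\theta,A_\theta,d_\theta$. The policy gradient theorem [9] states that
$$\nabla V_\theta(\mu)=\sum_{s,a}d_\theta(s)\,\pi_\theta(a|s)\,A_\theta(s,a)\,\nabla\log\pi_\theta(a|s).\tag{2}$$

**Definition 1 (Nash gap).** For a policy built from local policies $\pi^1,\dots,\pi^N$, let $\text{Nash-gap}(\pi)=\max_i\max_{\bar\pi^i}V_{\bar\pi^i,\pi^{-i}}(\mu)-V_\pi(\mu)$.

**Definition 2 (Optimality gap).** Let $\text{optimality-gap}(\pi)=\max_{\bar\pi}V_{\bar\pi}(\mu)-V_\pi(\mu)$, where $\bar\pi$ ranges over all joint policies.

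## 3 Bayesian Network Joint Policy

Fix a directed acyclic graph on the agents. Let $\mathcal P^i$ be the set of parents of $i$, and let $\mathcal P^i_+=\mathcal P^i\cup\{i\}$. For a set $\mathcal I$ of agents, $a^{\mathcal I}\in\mathcal A^{\mathcal I}$ denotes their actions. The tabular softmax BN policy of [5] is
$$\pi_\theta(a|s)=\prod_{i=1}^N\pi^i_\theta(a^i|s,a^{\mathcal P^i}),\qquad \pi^i_\theta(a^i|s,a^{\mathcal P^i})\propto\exp\big(\theta^i_{s,a^{\mathcal P^i},a^i}\big).\tag{3}$$
In Definition 1, the deviation $\bar\pi^i$ may also depend on $(s,a^{\mathcal P^i})$.

## 4 Learning dynamics

### 4.1 The regularized objective and its gradient

For $\lambda>0$, the objective of [1] is $L_\lambda(\theta)=V_\theta(\mu)-\lambda B(\theta)$, where
$$B(\theta)=\sum_{i=1}^N\mathbb E_{(s,a^{\mathcal P^i})\sim\mathrm{Unif}}\ \mathrm{KL}\big(\mathrm{Unif}_{\mathcal A^i}\,\big\|\,\pi^i_\theta(\cdot|s,a^{\mathcal P^i})\big)\ \ge 0 .$$
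Marginals of the uniform distribution are uniform, and $\log\pi_\theta=\sum_i\log\pi^i_\theta$. Hence, as in the chain rule for KL divergence,
$$L_\lambda(\theta)=V_\theta(\mu)+\frac{\lambda}{|\mathcal S||\mathcal A|}\sum_{s,a}\log\pi_\theta(a|s)+\lambda\log|\mathcal A|.\tag{4}$$
This is the single-agent objective of [2] in different coordinates. Define
$$F_\theta(s,a)=\pi_\theta(a|s)\Big(d_\theta(s)A_\theta(s,a)-\frac{\lambda}{|\mathcal S|}\Big)+\frac{\lambda}{|\mathcal S||\mathcal A|},\tag{5}$$
which would be its gradient if each joint action had its own logit. Let $F_\theta(s,a^{\mathcal I})$ be the sum of $F_\theta(s,b)$ over all $b\in\mathcal A$ with $b^{\mathcal I}=a^{\mathcal I}$. Advantages have mean zero, so the sum over all joint actions is $F_\theta(s,a^{\emptyset})=0$.

**Lemma 1** (BN gradient in terms of the centralized gradient, proof in Appendix A.1). For every network,
$$\frac{\partial L_\lambda(\theta)}{\partial\theta^i_{s,a^{\mathcal P^i},a^i}}=F_\theta(s,a^{\mathcal P^i_+})-\pi^i_\theta(a^i|s,a^{\mathcal P^i})\,F_\theta(s,a^{\mathcal P^i}).$$

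We make the two assumptions of [1] throughout.

**Assumption 1.** Every policy $\pi$ has $d^\pi_\mu(s)>0$ at every state $s$.

**Assumption 2.** Rewards lie in $[r_{\min},r_{\max}]$. We write $R=r_{\max}-r_{\min}$.

The constant $M=\max_{\pi,\pi'}\|d^\pi_\mu/d^{\pi'}_\mu\|_\infty$ is finite by Assumption 1 and compactness. By (1), for every policy $\bar\pi$,
$$d_\theta(s)\sum_a\bar\pi(a|s)A_\theta(s,a)\le\frac{\lambda}{|\mathcal S|}\ \text{ for all }s\quad\Longrightarrow\quad V_{\bar\pi}(\mu)-V_\theta(\mu)\le\lambda M.\tag{6}$$

### 4.2 Convergence rates with log-barrier regularization

All agents simultaneously follow
$$\theta_{t+1}=\theta_t+\eta\nabla L_\lambda(\theta_t).\tag{7}$$
Below, $T$ is a positive integer, and
$$\Delta=\frac{R}{1-\gamma}+\lambda B(\theta_0),\qquad \beta=\frac{R}{(1-\gamma)^2}+\frac{\lambda}{|\mathcal S|},\qquad \beta_\lambda=\frac{8NR}{(1-\gamma)^3}+\sum_i\frac{2\lambda}{|\mathcal S||\mathcal A^{\mathcal P^i}|}.$$
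The last constant is the one used in [1]. Some agent has no parents, so $\beta\le\beta_\lambda$. Our condition $\eta\le1/\beta$ therefore covers every step size allowed there.

**Lemma 2** (Small gradients give near-Nash policies, proof in Appendix A.2). Let $K=\max_i|\mathcal A^{\mathcal P^i_+}|$. If $\|\nabla L_\lambda(\theta)\|_2\le\lambda/(|\mathcal S|K)$, then $\text{Nash-gap}(\pi_\theta)\le\lambda M$.

**Theorem 1** (Rate for an arbitrary network, proof in Appendix A.3). Let $0<\lambda\le\epsilon/M$ and $0<\eta\le1/\beta$. From any $\theta_0$, the dynamics (7) satisfy $\min_{t<T}\text{Nash-gap}(\pi_{\theta_t})\le\epsilon$ whenever
$$T\ge\frac{2|\mathcal S|^2K^2\Delta}{\eta\lambda^2}.$$

Lemma 2 strengthens [1, Lemma 2], which requires a smaller gradient and concludes with $2\lambda M$. The bound printed in [1, Theorem 1] has $\max_i|\mathcal A^i|$ where ours has $K$, because its derivation omits a factor $|\mathcal A|$ from the hypothesis of that lemma. Appendix A.6 shows that the printed bound is false.

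We now turn to the main theorem.

**Definition 3 (Fully-correlated BN policy).** A BN policy is fully-correlated if its graph has $N(N-1)/2$ edges. Numbering the agents in topological order, this means $\mathcal P^i=\{1,\dots,i-1\}$.

**Lemma 3** (Small gradients give near-optimal policies, proof in Appendix A.4). If $\pi_\theta$ is fully-correlated and $\|\nabla L_\lambda(\theta)\|_2\le\lambda/(\sqrt N|\mathcal S||\mathcal A|)$, then $\text{optimality-gap}(\pi_\theta)\le\lambda M$.

**Theorem 2** (Rate for a fully-correlated network, proof in Appendix A.5). Let the BN policy be fully-correlated, $0<\lambda\le\epsilon/M$ and $0<\eta\le1/\beta$. From any $\theta_0$, the dynamics (7) satisfy $\min_{t<T}\text{optimality-gap}(\pi_{\theta_t})\le\epsilon$ whenever
$$T\ge\frac{2N|\mathcal S|^2|\mathcal A|^2\Delta}{\eta\lambda^2}.\tag{8}$$
In particular, for $\theta_0=0$, $\eta=1/\beta_\lambda$ and $\lambda=\epsilon/M$, it suffices that
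$$T\ge\frac{16N^2M^2|\mathcal S|^2|\mathcal A|^2R^2}{(1-\gamma)^4\epsilon^2}+\frac{4NM|\mathcal S||\mathcal A|^2R\sum_i|\mathcal A^{\mathcal P^i}|^{-1}}{(1-\gamma)\epsilon}.\tag{9}$$

**Comparison of the statements.** With $m=\max_i|\mathcal A^i|$, Theorem 2 of [1] asserts the same conclusion for
$$T\ge\frac{2^{N+8}N^3M^2|\mathcal S|^2|\mathcal A|^2m^2R^2}{(1-\gamma)^4\epsilon^2}+\frac{8NM|\mathcal S||\mathcal A|^2m^2R\sum_i|\mathcal A^{\mathcal P^i}|^{-1}}{(1-\gamma)\epsilon}.\tag{10}$$
The two terms of (10) exceed those of (9) by the factors $2^{N+4}Nm^2$ and $2m^2$, so that theorem follows.

The statement in [1] leaves $\lambda$ and $\theta_0$ unspecified and asks only that $\eta\le1/\beta_\lambda$. These parameters must be chosen, since no fixed $T$ can work as $\eta\to0$. The proof there tunes $\lambda$ to $\epsilon$ and computes with $\eta=1/\beta_\lambda$ and zero initial barrier. The same conventions are explicit in [4, Theorem 3.6], and we follow them in (9). Bound (8) covers all other admissible step sizes and initializations.

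**Comparison of the proofs.** The inequality $\pi^i_\theta(a^i|s,a^{\mathcal P^i})\ge1/(2|\mathcal A^i|)$ is derived in [1, Appendix A.2] for actions with nonnegative advantage. In [1, Appendix A.4] it is applied to all actions, where it can fail. With one state, $\gamma=0$ and two actions of rewards $1$ and $0$, the stationary probability $q$ of the worse action satisfies $q(1-q)=\lambda(\frac12-q)$, so $q\le\lambda/2$. Our proof has no counterpart of this step, and so also closes this gap.

## 5 Limitations

The results concern exact gradients, tabular policies and the best iterate. The factor $|\mathcal A|^2$ in (9) is still exponential in $N$, and Appendix A.6 shows that some exponential dependence is unavoidable for these dynamics.

Our choice $\lambda=\epsilon/M$ differs from the choice $\epsilon/(2^{N+1}NM)$ made inside the proof in [1]. For that smaller value, (8) has a factor $4^N$, as does the calculation in [1] once $\lambda$ is squared correctly. We do not claim (10) for that value. Our descriptions of [6, 7] rest on their abstracts, and the detailed comparison of proofs is with [1].

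## A Proofs of Theorems 1 and 2

We first show that the dynamics reach a small gradient. Differentiating trajectory probabilities is a known route to smoothness [10, 11], and the order $(1-\gamma)^{-2}$ appears in [11]. Gradient ascent needs only a lower bound on the second derivative, which shortens the calculation.

**Lemma 4.** For every network and $0<\eta\le1/\beta$, the sequence $L_\lambda(\theta_t)$ is nondecreasing and
$$\min_{t<T}\|\nabla L_\lambda(\theta_t)\|_2^2\le\frac{2\Delta}{\eta T}.$$

*Proof.* Let primes denote derivatives along a unit vector $u$, and let $u_s$ be the block of $u$ belonging to state $s$. By (3),
$$(\log\pi_\theta(a|s))''=-\sum_i\operatorname{Var}_{y\sim\pi^i_\theta(\cdot|s,a^{\mathcal P^i})}\big(u^i_{s,a^{\mathcal P^i},y}\big)\ \ge\ -\|u_s\|_2^2 .$$
Since $\sum_s\|u_s\|_2^2=1$, the barrier term in (4) has second derivative at least $-\lambda/|\mathcal S|$.

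The probability $p(h)$ of a possible history $h=(s_0,a_0,\dots,s_k,a_k)$ is a constant times $k+1$ factors $\pi_\theta(a_j|s_j)$. Hence
$$p''=p\,\big[((\log p)')^2+(\log p)''\big]\ge-(k+1)\,p .$$
Subtracting $r_{\min}$ from all rewards changes $V_\theta(\mu)$ by a constant, so
$$V_\theta(\mu)''=\sum_{k\ge0}\gamma^k\sum_h p''(h)\,\big(r(s_k,a_k)-r_{\min}\big)\ge-R\sum_{k\ge0}(k+1)\gamma^k=-\frac{R}{(1-\gamma)^2}.$$
Termwise differentiation is valid because $|(\log p)'|\le2N(k+1)$ and $|(\log p)''|\le k+1$, so both differentiated series converge uniformly.

Thus $L_\lambda''\ge-\beta$ at every point and in every unit direction. Taylor's theorem gives
$$L_\lambda(\theta_{t+1})-L_\lambda(\theta_t)\ge\Big(\eta-\frac{\beta\eta^2}{2}\Big)\|\nabla L_\lambda(\theta_t)\|_2^2\ge\frac\eta2\|\nabla L_\lambda(\theta_t)\|_2^2 .$$
Sum over $t<T$, and note that $L_\lambda(\theta_T)-L_\lambda(\theta_0)\le\Delta$ because $B\ge0$. ∎

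### A.1 Proof of Lemma 1

By (2), (4) and the identity $\sum_b\pi_\theta(b|s)\nabla\log\pi_\theta(b|s)=0$,
$$\nabla L_\lambda(\theta)=\sum_{s,b}F_\theta(s,b)\,\nabla\log\pi_\theta(b|s).$$
The parameter $\theta^i_{s,a^{\mathcal P^i},a^i}$ affects the policy only at state $s$, where (3) gives
$$\frac{\partial\log\pi_\theta(b|s)}{\partial\theta^i_{s,a^{\mathcal P^i},a^i}}=\mathbf 1\big[b^{\mathcal P^i_+}=a^{\mathcal P^i_+}\big]-\pi^i_\theta(a^i|s,a^{\mathcal P^i})\,\mathbf 1\big[b^{\mathcal P^i}=a^{\mathcal P^i}\big].$$
Multiply by $F_\theta(s,b)$ and sum over $b$. ∎

### A.2 Proof of Lemma 2

As in [1, 5], we treat the parent actions as part of the state. Fix $i$ and $s$, and write $x=a^{\mathcal P^i}$ and $y=a^i$. For $a\sim\pi_\theta(\cdot|s)$, let $\rho(x)$ be the probability of $x$, so that $(x,y)$ has probability $\rho(x)\pi^i_\theta(y|s,x)$. Let $\bar A(x)$ and $\bar A(x,y)$ be the corresponding conditional means of $A_\theta(s,a)$. Substituting (5) into Lemma 1 gives
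$$\frac{\partial L_\lambda(\theta)}{\partial\theta^i_{s,x,y}}=\pi^i_\theta(y|s,x)\Big(d_\theta(s)\rho(x)\big[\bar A(x,y)-\bar A(x)\big]-\frac{\lambda}{|\mathcal S||\mathcal A^{\mathcal P^i}|}\Big)+\frac{\lambda}{|\mathcal S||\mathcal A^{\mathcal P^i_+}|}.$$
By hypothesis the left side is at most the last term, so the expression in large parentheses is nonpositive.

A deviation $\bar\pi=(\bar\pi^i,\pi_\theta^{-i})$ satisfies $\bar\pi(a|s)=\pi_\theta(a|s)\,\bar\pi^i(y|s,x)/\pi^i_\theta(y|s,x)$. Using $\sum_x\rho(x)\bar A(x)=0$, we get
$$d_\theta(s)\sum_a\bar\pi(a|s)A_\theta(s,a)=\sum_{x,y}\bar\pi^i(y|s,x)\,d_\theta(s)\rho(x)\big[\bar A(x,y)-\bar A(x)\big]\le\frac{\lambda}{|\mathcal S|}.$$
Now apply (6). ∎

### A.3 Proof of Theorem 1

By Lemma 4, some $t<T$ has $\|\nabla L_\lambda(\theta_t)\|_2\le\lambda/(|\mathcal S|K)$. By Lemma 2, its Nash gap is at most $\lambda M\le\epsilon$. ∎

### A.4 Proof of Lemma 3

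Fix $(s,a)$. Put $F_i=F_\theta(s,a^{\{1,\dots,i\}})$, so that $F_0=0$ and $F_N=F_\theta(s,a)$. Let $g_i=\partial L_\lambda(\theta)/\partial\theta^i_{s,a^{\mathcal P^i},a^i}$. Since $\mathcal P^i=\{1,\dots,i-1\}$, Lemma 1 reads
$$F_i=g_i+\pi^i_\theta(a^i|s,a^{\mathcal P^i})\,F_{i-1},$$
and so $|F_i|\le|g_i|+|F_{i-1}|$. The $g_i$ are $N$ distinct coordinates of the gradient, so
$$F_\theta(s,a)\le\sum_{i=1}^N|g_i|\le\sqrt N\,\|\nabla L_\lambda(\theta)\|_2\le\frac{\lambda}{|\mathcal S||\mathcal A|}.$$
By (5) and $\pi_\theta(a|s)>0$, this says $d_\theta(s)A_\theta(s,a)\le\lambda/|\mathcal S|$. The pair $(s,a)$ was arbitrary, so (6) applies to every joint policy $\bar\pi$. ∎

### A.5 Proof of Theorem 2

By (8) and Lemma 4, some $t<T$ has $\|\nabla L_\lambda(\theta_t)\|_2\le\lambda/(\sqrt N|\mathcal S||\mathcal A|)$. By Lemma 3, its optimality gap is at most $\lambda M\le\epsilon$. If $\theta_0=0$, then $B(\theta_0)=0$ and $\Delta=R/(1-\gamma)$. Substituting $\eta=1/\beta_\lambda$ and $\lambda=\epsilon/M$ turns (8) into (9). ∎

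### A.6 The Nash rate must depend on the parent actions

Take one state, $\gamma=0$, action sets $\{0,1\}$, a fully-correlated network, and reward $r(a)=a^N$. Then $M=R=1$ and $\beta=1+\lambda$. Run (7) from $\theta_0=0$ with any $\lambda>0$ and $0<\eta\le1/\beta$.

We claim that agents $1,\dots,N-1$ keep zero logits, and that the logits of agent $N$ do not depend on the parent actions. If this holds at $\theta$, then
$$F_\theta(s,a)=2^{1-N}\Big[\pi^N_\theta(a^N)\big(a^N-\pi_\theta^N(1)\big)+\lambda\big(\tfrac12-\pi^N_\theta(a^N)\big)\Big],$$
which depends only on $a^N$ and sums to zero over $a^N$. By Lemma 1, the first $N-1$ agents have zero gradient, and agent $N$ has gradient $F_\theta(s,a)$. The claim follows by induction.

Both the Nash gap and the optimality gap therefore equal $q_t=\pi^N_{\theta_t}(0)$. Since $|F_\theta(s,a)|\le2^{1-N}(1+\lambda)$, each logit moves by at most $2^{1-N}$ per step. For $t\le2^{N-2}$ all logits lie in $[-\frac12,\frac12]$, and so
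$$q_t\ge\frac1{1+e}>\frac14 .$$

For $\epsilon=1/4$, the bound printed in [1, Theorem 1] is less than $2^{14}N+2^{10}\lambda$. When $N\ge21$ and $\lambda<4$, which includes the choice $\lambda=1/8$ of [1], this is less than $2^{N-2}$. The printed bound therefore fails.

A larger $\lambda$ does not help. If $\lambda\ge4$, then $L_\lambda(\theta_t)\ge L_\lambda(0)=\frac12$ gives $B(\theta_t)\le\frac18$. But $q_t\le\frac14$ would force $B(\theta_t)=-\frac12\log\big(4q_t(1-q_t)\big)\ge\frac12\log\frac43>\frac18$. ∎
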